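# A Short Proof of the Characterization of Edge-Path Matrices of Binary Phylogenetic Trees

Claude

*Autonomous unpublished manuscript*

Catanzaro, Labbé, Pesenti and Salazar-González based their edge-path model for the minimum evolution problem on a characterization of the edge-path incidence matrices of binary phylogenetic trees with $n\ge 4$ leaves. We give a short, self-contained proof of that characterization. The printed statement needs two corrections, both already present in the inequalities of the model, and a convention on the order of the columns. We prove the corrected statement for every order in which the edges of each path from a fixed leaf appear as they are traversed, and deduce it for the order used by those authors. The proof reads the columns from right to left and merges components of a forest. Since $n-2$ merges turn $n-1$ components into one, every merge is binary.

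**Keywords:** phylogenetic estimation; minimum evolution criterion; edge-path incidence matrix; laminar family

## 1. INTRODUCTION

A phylogenetic tree (PT) on a set $\Gamma$ of $n\ge4$ taxa is, throughout this article, an unrooted tree whose leaves are the taxa and whose internal vertices have degree three. It has $n$ external and $n-3$ internal edges. Its *edge-path incidence matrix* (EPT matrix) has a row for each pair of taxa and a column for each edge. The entry $x_{ij,e}$ is 1 if $e$ lies on the path between $i$ and $j$, and 0 otherwise.

The minimum evolution problem asks for a PT and non-negative edge weights of least total weight such that each path between two taxa is at least as long as a prescribed distance. To write this problem as an integer program, Catanzaro et al. [2] determine which 0/1 matrices are EPT matrices. This is their Theorem 1, on which their best-performing model rests, and it is the result that we prove again. As printed, its sufficiency part is false. Section 2.2 gives two counterexamples and the corrected conditions, which are exactly the ones that their model imposes.

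The proof in [2] glues together the paths listed in the rows. It then argues in turn that the resulting graph is connected, has no vertex of degree two, has no cycle, and has average internal degree three.

A shorter route goes through the classical correspondence between trees and families of pairwise nested or disjoint sets, or equivalently compatible splits (Buneman [1], Edmonds and Giles [3]; see also [8]). Once the proof of that correspondence is written out, this route takes one of the following forms.

- One takes the cover digraph of the family, shows that it is a tree, and shows that the leaves below each vertex form the intended set. A count of edges and degrees then shows that the tree is binary (cf. Lemmas 2.1 and 2.3 of [9]).
- Following Gusfield [5], one shows that rows having a 1 in the same column agree on all earlier columns, and assembles the rows into a tree. The degrees require a further argument.
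- Following Meacham [7], one inserts the edges one at a time. This requires a lemma locating the vertex to be split, and again an argument for the degrees.

Our proof works from the leaves upward and keeps track only of a partition of the taxa. The graph is a forest at every stage, and each vertex has the intended set of leaves from the moment it is created. We therefore need no cover relation, no lemma on rows or on the vertex to be split, no proof of acyclicity, and no degree-sum formula. One observation on the partition and one count remain, and it is in this sense that the proof is simpler.

The ingredients are old. Reading columns as nested or disjoint sets comes from the works just cited. Building a tree by successive merges is the agglomerative scheme of hierarchical clustering (Johnson [6]). The count is the familiar one for the matches of a knockout tournament. Our contribution is to arrange them so that one pass through the columns gives the whole sufficiency proof, without using any result from these sources.

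Section 2 states and proves the characterization. Section 3 specializes it to the column order of [2] and relates it to the inequalities used there.

## 2. EDGE-PATH MATRICES

### 2.1. Structure of the Matrices

Order the taxa as $A,B,C,\dots$ and put $L=\Gamma\setminus\{A\}$. Denote the external edge of taxon $i$ by $e_i$ and the internal edges by $e_1,\dots,e_{n-3}$. We picture every tree as hanging from $A$, and say that a taxon is *below* an edge if its path from $A$ uses that edge. The numbering of the internal edges is *outward* if their indices increase along every path from $A$.

As in [2], we consider 0/1 matrices of the form

$$
\mathbf X=\begin{pmatrix}\mathbf E&\mathbf F\\ \mathbf E^{\otimes}&\mathbf F^{\otimes}\end{pmatrix}. \tag{1}
$$

The upper rows correspond to the pairs $Ai$ with $i\in L$, and the lower rows to the pairs within $L$. The left blocks are fixed: among the external edges, row $ij$ has a 1 exactly at $e_i$ and $e_j$. The block $\mathbf F$ has size $(n-1)\times(n-3)$. Row $ij$ of $\mathbf F^{\otimes}$ is the exclusive-or of rows $Ai$ and $Aj$ of $\mathbf F$. Define

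$$
S_0=L,\qquad S_s=\{i\in L: x_{Ai,e_s}=1\}\quad (s=1,\dots,n-3).
$$

In a tree, an edge lies on the path between two taxa precisely when exactly one of them is below it. Hence *a matrix of the form (1) is the EPT matrix of a PT $T$ if and only if, for each $s\geq1$, the taxa below $e_s$ in $T$ are those of $S_s$.*

### 2.2. The Characterization

**Theorem 1.** *Let $n\ge4$. A matrix $\mathbf X$ of the form (1) is the EPT matrix of a PT with outward numbered internal edges if and only if $\mathbf F$ satisfies the following conditions:*

1. *No two rows and two columns, taken in their order in $\mathbf F$, form one of the submatrices*
$$
\mathbf M_1=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad \mathbf M_2=\begin{pmatrix}0&1\\1&1\end{pmatrix}.
$$
2. *Every column contains at least $2$ and at most $n-2$ ones.*
3. *If columns $r<s$ have a 1 in a common row, then column $r$ contains strictly more ones than column $s$.*

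The statement printed in [2] omits the upper bound in Condition 2 and allows equality in Condition 3. It thus accepts the matrices

$$
\mathbf F=\begin{pmatrix}1\\1\\1\end{pmatrix}\ (n=4),\qquad
\mathbf F=\begin{pmatrix}1&1\\1&1\\0&0\\0&0\end{pmatrix}\ (n=5).
$$

Neither comes from a PT, however its edges are numbered. With four taxa, the internal edge has only two taxa below it. With five taxa, the two internal edges have different sets of taxa below them. The first matrix violates only the upper bound and the second only the strict inequality, so both corrections are needed.

**Proof.** Condition 1 says that if $1\le r<s$ and $S_s$ meets $S_r$, then $S_s\subseteq S_r$. Condition 3 makes this inclusion proper, and the upper bound in Condition 2 extends it to $r=0$. Conditions 1–3 are therefore equivalent to the following property of $S_0,\dots,S_{n-3}$:

$$
|S_s|\ge2\ \text{ for all } s,\qquad\text{and}\qquad S_s\cap S_r=\emptyset\ \text{ or }\ S_s\subsetneq S_r\ \text{ for all } r<s. \tag{2}
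$$

*Necessity.* Put $e_0=e_A$. Two edges descend from the lower end of each $e_s$, and each has a taxon below it, so $|S_s|\ge2$. Let $r<s$ and suppose that $S_r$ and $S_s$ share a taxon. Its path from $A$ contains both edges, with $e_r$ first. Then all of $S_s$ lies below one of the two edges descending from $e_r$, and the other has a further taxon of $S_r$ below it. Hence $S_s\subsetneq S_r$.

*Sufficiency.* Start from the forest consisting of the $n-1$ taxa of $L$, each an isolated root. For $s=n-3,\dots,1,0$ we create a component whose set of taxa is $S_s$, as follows.

The taxa of any current component form a singleton or a set $S_t$ with $t>s$. By (2), this set is either disjoint from $S_s$ or properly contained in it. The components partition $L$, so $S_s$ is the union of the taxon sets of *at least two* components. Merge these components by making their roots the children of a new root $v_s$.

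Since $S_0=L$, a single tree remains at the end. The $n-2$ merges have lowered the number of components from $n-1$ to $1$, and each has lowered it by at least one. Hence each has lowered it by exactly one, that is, every $v_s$ has exactly two children.

Joining $v_0$ to $A$ now gives a PT. For $s\geq1$, let $e_s$ be the edge from $v_s$ to its parent. The taxa below $e_s$ are those of $S_s$, so $\mathbf X$ is the EPT matrix of this tree. The numbering is outward because a parent is created after its children. ■

As an example, the five-taxon matrix of [2] has $S_1=\{C,D,E\}$ and $S_2=\{C,D\}$. The partition evolves as

$$
B\,|\,C\,|\,D\,|\,E\ \longrightarrow\ B\,|\,CD\,|\,E\ \longrightarrow\ B\,|\,CDE\ \longrightarrow\ BCDE .
$$

## 3. CONSEQUENCES FOR THE EDGE-PATH MODEL

### 3.1. The Order of the Columns

In [2] the rows are listed lexicographically. The internal edges are sorted by the first row whose path contains them, with ties resolved in favor of the edge nearer to $A$. We call this numbering *canonical*. It is a standing assumption in [2], and it does not follow from Conditions 1–3: for $n=5$, take $S_1=\{D,E\}$ and $S_2=\{B,C\}$. The next statement makes the assumption explicit.

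**Corollary 1.** *Let $n\ge4$. A matrix of the form (1) is the EPT matrix of a canonically numbered PT if and only if Conditions 1–3 hold and*

$$
\min S_1\le\min S_2\le\dots\le\min S_{n-3}. \tag{3}
$$

**Proof.** The paths from $A$ are listed first, so the first path containing an edge is the one from $A$ to the least taxon below that edge. Thus the canonical numbering satisfies (3). It is also outward: if $e$ precedes $f$ on a path from $A$, then every taxon below $f$ is below $e$, and $e$ is nearer to $A$. Theorem 1 now gives Conditions 1–3.

Conversely, Conditions 1–3 give an outward numbered PT, and (3) says that its internal edges are sorted by their first paths. Edges with the same first path lie on one path from $A$, so the outward numbering sorts them by distance from $A$. ■

### 3.2. The Inequalities of the Model

For binary variables, constraints (20)–(25) of [2] are equivalent to Conditions 1–3. Constraints (20) and (21) express Condition 1, constraint (22) is the lower bound in Condition 2, and (25) is Condition 3 in its strict form. Constraint (24) is the upper bound for the first column. It extends to the other columns, because a later column consisting entirely of ones would meet the first and violate Condition 3. Finally, (23) requires exactly two ones in the last column. This follows from Conditions 1–3, since the first merge in the proof joins exactly two isolated taxa.

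The proof also counts the solutions of these constraints.

**Corollary 2.** *For $n\ge4$, the number of matrices $\mathbf F$ satisfying Conditions 1–3 is*

$$
\prod_{k=2}^{n-1}\binom k2=\frac{(n-1)!\,(n-2)!}{2^{\,n-2}}.
$$

**Proof.** Each such matrix yields a sequence of $n-2$ binary merges, from which its columns can be read back. Conversely, any such sequence builds an outward numbered PT, whose matrix satisfies Conditions 1–3 and yields the same sequence. When $k$ components remain, there are $\binom k2$ choices for the next merge. ■

These sequences are the labeled histories counted by Edwards [4]. For $n=10$ there are $57{,}153{,}600$ of them, against $15!!=2{,}027{,}025$ trees. Since each PT has one canonical numbering, adding (3) leaves exactly one matrix for each tree. In linear form, (3) reads

$$
x_{Ai,e_{s+1}}\le\sum_{j\in L:\ j\le i}x_{Aj,e_s}\qquad (i\in L,\ s=1,\dots,n-4).
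$$

## 4. CONCLUSION

We have proved the characterization of EPT matrices of [2], in the corrected form that its model uses, for all $n\ge4$ and for both outward and canonical numberings. Read from right to left, the columns of $\mathbf F$ and the column of $e_A$ prescribe $n-2$ merges of $n-1$ taxa, and this number of merges forces each of them to be binary. We have not tested whether adding (3) to the model shortens its solution time.
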